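# On Nature's Best Response in Robust POMDPs: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust partially observable Markov decision process (RPOMDP), an agent acts on incomplete observations while *nature* chooses the dynamics against it. Krale et al. (NeurIPS 2025) base their evaluation method on a structural theorem. Against any fixed agent policy, nature has a best response that reads only the agent's current memory state and plays only extreme points of the uncertainty set. We prove this theorem with one tie-breaking rule and one chain of inequalities. The proof uses no Bellman optimality equation, no fixed-point theorem, no prior existence result and no theorem on extreme points. It allows arbitrary memory spaces and needs neither convexity nor graph preservation. Its last step also gives a short proof of their ordering of the robust QMDP and robust fast informed bounds.

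## 1 Introduction

Robust MDPs [8, 13] describe sequential decisions when the transition probabilities are only known to lie in a set. Robust POMDPs [RPOMDPs; 14] also hide the state from the agent. An agent policy is judged by its value against the worst policy of nature, which may react to the entire history of play.

Krale et al. [9, Theorem 3] show that a much smaller class of nature policies contains a worst case. This is the main theorem of their paper, as it turns policy evaluation into solving an MDP. Their proof starts from an optimal nature policy, whose existence is imported from [12], and from its Bellman optimality equation. The standard route to these two facts is a fixed-point argument [3, 11]. We show that neither fact is needed as an input, and make the following contributions:

**(1) We give an elementary proof of the best-response theorem (Section 3).** We write down the policy and show that its largest regret $\delta$ satisfies $\delta\le\gamma\delta$, where $\gamma<1$ is the discount factor. The complete proof is in Appendix A and invokes no outside result. It builds on a one-sided comparison known from finite MDPs [1, 15].

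**(2) We order the robust upper bounds with the same step (Section 4).** This recovers [9, Theorem 4], the other general theorem in the main text of that paper.

## 2 Preliminaries: Robust POMDPs

We use the model of [9]. As there, distributions are discrete: $\Delta(Y)$ denotes the countably supported probability distributions on a set $Y$. A point of $K\subseteq\mathbb R^d$ belongs to $\mathrm{Extremes}(K)$ if it does not lie strictly between two distinct points of $K$.

**Definition 1 (RPOMDP).** *An RPOMDP consists of:*

- *finite sets $S$, $A$ and $\Omega$ of states, actions and observations;*
- *a nonempty uncertainty set $\mathcal U$, with a joint transition-observation function $\mathcal P(u)\colon S\times A\to\Delta(S\times\Omega)$ for each $u\in\mathcal U$;*
- *a reward function $R\colon S\times A\to\mathbb R$, an initial belief $b_0\in\Delta(S)$ and a discount factor $\gamma\in[0,1)$.*

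We write $K=\{\mathcal P(u)\mid u\in\mathcal U\}\subseteq\mathbb R^{S\times A\times S\times\Omega}$ and call its elements *kernels*.

**Policies.** An agent policy $\pi=\langle\sigma,\tau\rangle$ has a memory space $X$, an initial memory state $x_0$, an action rule $\sigma\colon X\to\Delta(A)$ and an update rule $\tau\colon X\times A\times\Omega\to\Delta(X)$. The set $X$ may be uncountable, as it is for belief-based policies.

Let $Z=S\times X\times A$. A nature policy $\theta\in\Theta$ maps each nonempty finite sequence over $Z$ to an element of $\mathcal U$. Suppose the history $h$ ends in $z=\langle s,x,a\rangle$, and let $P=\mathcal P(\theta(h))$. Then play moves to $z'=\langle s',x',a'\rangle$ with probability

$$T_P(z'\mid z)=\sum_{o\in\Omega}P(s',o\mid s,a)\,\tau(x'\mid x,a,o)\,\sigma(a'\mid x').\tag{1}$$

We regard a map $X\to\mathcal U$ as the nature policy that applies this map to the current memory state.

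**Structural Assumptions.** The set $K$ is closed and *$\langle s,a\rangle$-rectangular*. Thus $K=\prod_{s,a}K_{s,a}$ for compact sets $K_{s,a}\subseteq\Delta(S\times\Omega)$. Krale et al. also assume convexity and graph preservation, which we do not use.

**Objective.** Fix $\pi$. For play started in $z\in Z$, let

$$V^\theta(z)=\mathbb E\Big[\sum_{t\ge0}\gamma^tR(s_t,a_t)\Big].$$

Only countably many finite histories have positive probability from a given start, so no measurability conditions arise. Every $V^\theta$ is bounded in absolute value by $C=\max|R|/(1-\gamma)$. The value of the two policies is

$$V^{\pi,\theta}=\sum_{s,a}b_0(s)\,\sigma(a\mid x_0)\,V^\theta(s,x_0,a).\tag{2}$$

A *best response* to $\pi$ is a minimizer of $V^{\pi,\theta}$ over $\theta\in\Theta$.

## 3 Best Responses to Agent Policies

In this section, we state the main theorem, explain the idea of its proof, and compare that proof with earlier ones.

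**Theorem 1** ([9, Theorem 3])**.** *Every agent policy $\pi$ admits a best response $\theta^*\colon X\to\mathcal U$ with $\mathcal P(\theta^*(x))\in\mathrm{Extremes}(K)$ for all $x\in X$. Moreover, $V^{\theta^*}(z)\le V^\theta(z)$ for all $\theta\in\Theta$ and $z\in Z$.*

The proof is in Appendix A. Intuitively, $\theta^*$ acts as if it will obtain the infimum $v=\inf_\theta V^\theta$ from the next step onwards. Under this forecast no competitor does better, because no continuation falls below $v$. The forecast is wrong by at most the largest regret $\delta$ of $\theta^*$, and this error is discounted once. Hence $\delta\le\gamma\delta$. Rectangularity lets one kernel serve all state-action pairs, and breaking ties lexicographically makes that kernel extreme.

Table 1 compares this argument with the original proof and with the standard route. The latter applies the principle of optimality to the MDP on $Z$, for instance through the short self-contained proof of Light [11].

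| Task | Krale et al. [9] | Standard route | Appendix A |
|---|---|---|---|
| Starting object | optimal policy, from [12] | fixed point, from Banach's theorem | an infimum |
| Optimality equation | taken as given | proved by identifying the fixed point with the value | not used |
| Optimality of $\theta^*$ | removal of the history from that equation, then a first-deviation contradiction | second contraction, for the greedy policy | one chain of inequalities |
| Extreme points | appeal to a greedy assignment | Bauer's principle [2] | tie-breaking |

*Table 1: Ingredients of three proofs of Theorem 1.*

The *nature MDP* of [9] has state space $Z$, rewards $R$, transitions (1), and as actions those $u$ for which $\mathcal P(u)$ is extreme. Each of its deterministic stationary policies is a nature policy with the same value, and $\theta^*$ is one of them. This gives the following.

**Corollary 1** ([9, Corollary 1])**.** *Among deterministic stationary policies, the nature MDP has one of minimal value, and every such policy is a best response to $\pi$.*

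**Remark 1.** Non-discrete memory updates lie outside the model of [9], whose formulas sum over the next memory state. Appendix C shows that Theorem 1 extends to them.

## 4 Upper Bounds for Robust Agent Policies

In this section, we apply the step $\delta\le\gamma\delta$ to the two baselines of [9]. For bounded $Q\colon\Delta(S)\times A\to\mathbb R$, we write $Q(s,a)$ for its value at the point mass on $s$. Let $R(b,a)=\sum_sb(s)R(s,a)$. Let $b^{P,a,o}(s')\propto\sum_sb(s)P(s',o\mid s,a)$ be the updated belief, chosen arbitrarily if $o$ has probability zero.

**Definition 2.** *$Q_{\rm RMDP}$, $Q_{\rm RFIB}$ and $Q_{\rm RPOMDP}$ are the respective bounded fixed points of*

$$H_{\rm RQMDP}Q(b,a)=R(b,a)+\gamma\sum_sb(s)\inf_{P\in K}\sum_{s',o}P(s',o\mid s,a)\max_{a'}Q(s',a'),\tag{3}$$

$$H_{\rm RFIB}Q(b,a)=R(b,a)+\gamma\sum_sb(s)\inf_{P\in K}\sum_o\max_{a'}\sum_{s'}P(s',o\mid s,a)\,Q(s',a'),\tag{4}$$

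$$H_{\rm RPOMDP}Q(b,a)=R(b,a)+\gamma\sum_sb(s)\inf_{P\in K}\sum_{s',o}P(s',o\mid s,a)\max_{a'}Q(b^{P,a,o},a').\tag{5}$$

**Theorem 2** ([9, Theorem 4])**.** *These fixed points exist, are unique, and satisfy $Q_{\rm RMDP}\ge Q_{\rm RFIB}\ge Q_{\rm RPOMDP}$ on $\Delta(S)\times A$.*

The proof is in Appendix B. Intuitively, a function that an operator does not increase lies above that operator's fixed point. So it suffices to test each operator on one function.

**Remark 2.** The proof in [9] displays $H_{\rm RFIB}Q\ge H_{\rm RPOMDP}Q$ with no condition on $Q$, but one is needed. Take two states, one action, one observation, uniform transitions, $R=0$ and $\gamma>0$. If $Q$ is $0$ at the point masses and $1$ at the uniform belief, the two sides are $0$ and $\gamma$. We use the inequality only for $Q_{\rm RFIB}$, which is linear in the belief.

## 5 Related Work

**Robust policy evaluation.** For finite rectangular robust MDPs, it is well known that nature faces an MDP and can restrict itself to extreme points; see [6, Section 2.1] and the recent notes [5]. Galesloot et al. [4] evaluate finite-state controllers in RPOMDPs through a robust Markov chain. Kraske et al. [10] show that, against such controllers, history-dependent observation perturbations are no stronger than node-dependent ones. They treat finite horizons first and then extend the result. We know of no earlier proof of Theorem 1 for general memory spaces other than that of [9].

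**Proof techniques.** The ingredients of our proof are classical. Monotonicity and discounting, as in (6) below, go back to Blackwell [3]. Light [11] bounds continuation values as we do, and then applies Banach's theorem. Lexicographic minimization is a standard way to find extreme points. Appendix B uses the exchange of maxima and sums from Hauskrecht [7], as does [9].

The closest argument is the proof by Agarwal et al. [1, Theorem 1.7] that finite MDPs have stationary optimal policies; see also Szepesvári [15]. We take from them the idea of acting greedily with respect to the optimal value and comparing in one direction only. Agarwal et al. first establish an identity for the optimal conditional value and then unroll a recursion. We need only that a continuation of a policy is a policy, and a single supremum replaces the recursion. Our contribution is to show that this reduced argument, with a tie-breaking rule, proves all of Theorem 1.

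## 6 Conclusion & Discussion

Nature's best response can be constructed directly from the infimum of its policies' values. One construction yields its existence, its dependence on the memory state alone, and its extremality.

**Limitations.** We simplify the proofs of known results and claim no new principle of dynamic programming. Since $\theta^*$ is defined from $v$, the proof does not make it easier to compute. We do not revisit the results of [9] on individual benchmarks.

## A Best Responses to Agent Policies

**Theorem 1 (restated).** *Every agent policy $\pi$ admits a best response $\theta^*\colon X\to\mathcal U$ with $\mathcal P(\theta^*(x))\in\mathrm{Extremes}(K)$ for all $x\in X$. Moreover, $V^{\theta^*}(z)\le V^\theta(z)$ for all $\theta\in\Theta$ and $z\in Z$.*

*Proof.* Let $v(z)=\inf_{\theta\in\Theta}V^\theta(z)$, so that $|v|\le C$. For $P\in K$, bounded $w\colon Z\to\mathbb R$ and $z=\langle s,x,a\rangle$, write

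$$B_Pw(z)=R(s,a)+\gamma\sum_{z'}T_P(z'\mid z)\,w(z').$$

Since $T_P(\cdot\mid z)$ is a probability distribution, for every constant $c$,

$$w\le w'+c\quad\Longrightarrow\quad B_Pw\le B_Pw'+\gamma c.\tag{6}$$

Let $\theta_z\in\Theta$ be the continuation $h\mapsto\theta(zh)$ of $\theta$ after $z$. Conditioning on the first transition gives

$$V^\theta(z)=B_{\mathcal P(\theta(z))}V^{\theta_z}(z).\tag{7}$$

**The policy.** Fix $x\in X$. For each pair $\langle s,a\rangle$, the function $P\mapsto B_Pv(s,x,a)$ is affine and, by (1), depends only on $P(\cdot\mid s,a)$. As $K$ is the product of the compact sets $K_{s,a}$, the set $M_x$ of kernels in $K$ that minimize all these functions at once is nonempty and compact. Minimizing the coordinates one after another gives its lexicographically least element $P_x$. Choose $\theta^*(x)\in\mathcal U$ with $\mathcal P(\theta^*(x))=P_x$.

**Extremality.** Suppose $P_x$ lies strictly between two distinct points of $K$. An affine function that is minimized in the interior of a segment is constant on it, so both points belong to $M_x$. One of them is lexicographically smaller than $P_x$, a contradiction.

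**Optimality.** Let $\delta=\sup_z\big(V^{\theta^*}(z)-v(z)\big)\le2C$. Take any $\theta\in\Theta$ and $z=\langle s,x,a\rangle$, and put $P=\mathcal P(\theta(z))$. Then

$$\begin{aligned}
V^{\theta^*}(z)&=B_{P_x}V^{\theta^*}(z)&&\text{by (7), as }\theta^*_z=\theta^*\\
&\le B_{P_x}v(z)+\gamma\delta&&\text{by (6), as }V^{\theta^*}\le v+\delta\\
&\le B_Pv(z)+\gamma\delta&&\text{as }P_x\in M_x\\
&\le V^\theta(z)+\gamma\delta&&\text{by (6) and (7), as }v\le V^{\theta_z}.
\end{aligned}$$

Taking the infimum over $\theta$ gives $V^{\theta^*}(z)-v(z)\le\gamma\delta$ for every $z$. Hence $\delta\le\gamma\delta$, so $\delta\le0$. Thus $V^{\theta^*}\le V^\theta$ for all $\theta$, and $\theta^*$ is a best response by (2). ∎

## B Upper Bounds for Robust Agent Policies

**Theorem 2 (restated).** *The bounded fixed points of (3)–(5) exist, are unique, and satisfy $Q_{\rm RMDP}\ge Q_{\rm RFIB}\ge Q_{\rm RPOMDP}$.*

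*Proof.* Each operator $H$ in (3)–(5) preserves boundedness, is monotone, and satisfies $H(Q+c)=HQ+\gamma c$ for constants $c$. It is therefore a $\gamma$-contraction in the supremum norm and has a unique bounded fixed point $Q$ by Banach's theorem.

Suppose $F$ is bounded with $HF\le F$, and let $\delta=\sup(Q-F)$. Then

$$Q=HQ\le HF+\gamma\delta\le F+\gamma\delta,$$

so $\delta\le\gamma\delta$ and $Q\le F$. We apply this twice.

**First inequality.** A maximum of sums is at most the sum of the maxima. So $H_{\rm RFIB}Q_{\rm RMDP}\le H_{\rm RQMDP}Q_{\rm RMDP}=Q_{\rm RMDP}$, and hence $Q_{\rm RFIB}\le Q_{\rm RMDP}$.

**Second inequality.** Let $F=Q_{\rm RFIB}$. It is linear in $b$, because the right-hand side of (4) is. Fix $b$ and $a$. By rectangularity and compactness, one kernel $P$ attains the infima in $H_{\rm RFIB}F(b,a)$ for all $s$. Insert this kernel in (5) and write $p(o)=\sum_{s,s'}b(s)P(s',o\mid s,a)$. Using linearity in the second line, we get

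$$\begin{aligned}
H_{\rm RPOMDP}F(b,a)&\le R(b,a)+\gamma\sum_op(o)\max_{a'}F(b^{P,a,o},a')\\
&=R(b,a)+\gamma\sum_o\max_{a'}\sum_sb(s)\sum_{s'}P(s',o\mid s,a)F(s',a')\\
&\le R(b,a)+\gamma\sum_sb(s)\sum_o\max_{a'}\sum_{s'}P(s',o\mid s,a)F(s',a')\\
&=F(b,a).
\end{aligned}$$

Hence $Q_{\rm RPOMDP}\le F$. ∎

Since one kernel serves all $s$, the proof also applies if the infimum in (5) is placed before the sum over $s$.

## C Non-Discrete Memory Updates

Nothing above depends on this appendix. Let $X\subseteq\mathbb R^N$ be a Borel set and let $\sigma,\tau$ be Borel stochastic kernels. Restrict $\Theta$ to policies for which $\mathcal P\circ\theta$ is Borel. Sums over $x'$ become integrals, and (6) and (7) remain valid for bounded Borel functions. The infimum $v$ is no longer evidently measurable, so we replace it by the limit of standard value iteration.

**Proposition 1.** *Theorem 1 also holds in this setting.*

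*Proof.* Put $w_0\equiv-C$ and $w_{n+1}=\min_{P\in K}B_Pw_n$, pointwise. Each $w_n$ is Borel, since the minimum equals the infimum over a countable dense subset of $K$. By (6),

$$\|w_{n+1}-w_n\|_\infty\le\gamma^n\|w_1-w_0\|_\infty.$$

So $w_n$ converges uniformly to a bounded Borel function $w$ with $w=\min_PB_Pw$. Induction with (6) and (7) gives $w_n\le V^\theta$ for all $\theta$, and hence $w\le V^\theta$.

Define $M_x$, $P_x$ and $\theta^*$ as in Appendix A, with $w$ in place of $v$. Extremality follows as before. To show that $x\mapsto P_x$ is Borel, write $P^i$ for the $i$-th coordinate of $P$ and set

$$g_i(x,P)=\sum_{s,a}(B_Pw-w)(s,x,a)+\sum_{j<i}|P^j-P_x^j|\ \ge0.$$

This function is continuous in $P$, and

$$P_x^i=\min\{P^i\mid P\in K,\ g_i(x,P)=0\}=\sup_{k\in\mathbb N}\ \min_{P\in K}\big(P^i+k\,g_i(x,P)\big).$$

In the second equality, "$\ge$" follows by inserting $P_x$. For "$\le$", a minimizer for $k\ge1$ has $g_i\le1/k$, so every limit point of such minimizers has $g_i=0$. Each inner minimum is again a countable infimum. By induction on $i$, every $P_x^i$ is Borel in $x$, so $\theta^*\in\Theta$.

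Finally, let $\delta=\sup(V^{\theta^*}-w)$. For $z=\langle s,x,a\rangle$,

$$V^{\theta^*}(z)=B_{P_x}V^{\theta^*}(z)\le B_{P_x}w(z)+\gamma\delta=w(z)+\gamma\delta.$$

Thus $\delta\le0$, and $V^{\theta^*}\le w\le V^\theta$ for all $\theta\in\Theta$. ∎
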